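\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\Power}{\operatorname{Power}}
\newcommand{\rp}{\rightsquigarrow}

\title{\textbf{A Zero--One Law for the Power of GARP}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper determines the asymptotic power of the Generalized Axiom of Revealed Preference (GARP) against smooth demands with negative definite substitution effects. With $\ell$ goods and $n$ random budgets, GARP acts as a deterministic rule: it rejects when the consumer's distance from rationality exceeds $\kappa n^{-1/(\ell+1)}$ and accepts when the distance is smaller. The distance is an explicit weighted supremum norm, taken up to a vanishing strip at the boundary of the budget domain. The constant $\kappa$ comes from a percolation model and depends only on $\ell$. The law is uniform over alternatives. It gives the exact asymptotic number of observations needed to detect any smooth perturbation of a regular rational demand. The same constant gives the exact asymptotic width of Varian's welfare bounds. Finally, measurement error of order $\varepsilon^2$ triggers rejection at the same order of sample size as systematic irrationality of order $\varepsilon$.
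\end{abstract}

\noindent\textbf{Keywords}: revealed preference, power, Slutsky symmetry, welfare bounds, percolation

\noindent\textbf{JEL classification}: C12, C14, D11, D12

\section{Introduction}

A consumer whose choices satisfy GARP is usually reported as rational. The value of that verdict depends on which irrational consumers would also have passed. \citet{GMT} give the question a frequentist form: hold the demand fixed, draw budgets at random, and ask how many draws will expose a departure from rationality of a given size. Learning theory supplies them with a sufficient sample size. It does not say when GARP fails to reject, or which feature of a demand decides whether it is caught.

Consider a consumer who divides her income about equally among three goods, with cross-price elasticities of $0.06$ and $-0.06$ where rationality requires equal values. She satisfies the weak axiom, so no pair of observations can expose her. A violation needs a long cycle of comparisons, each nearly an indifference. When do random budgets first contain such a cycle?

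We answer this question exactly in the large-sample limit. Let $g$ be the consumer's choice function and $\dist(g)$ its distance from the rational demands, in a norm built from its Slutsky matrix and the sampling density. Our main result says that, up to a vanishing boundary strip,
\[
\Pr(\text{GARP rejects})\longrightarrow
\begin{cases}
0&\text{if }\ \dist(g)\le(\kappa-\delta)\,n^{-1/(\ell+1)},\\
1&\text{if }\ \dist(g)\ge(\kappa+\delta)\,n^{-1/(\ell+1)},
\end{cases}
\]
for every $\delta>0$. Both statements hold for every alternative in a nonparametric class. Thus two consumers at the same distance from rationality are caught at asymptotically the same sample size, however different their mistakes.

The reason is that each link in a revealed preference chain gives up a little real income. Short links waste less per unit of price change, but a finite sample offers few of them. We show that the best chains lose real income at a deterministic rate, $\kappa n^{-1/(\ell+1)}$ per unit of price movement. A cycle appears when the consumer's inconsistency is large enough to repay this loss.

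The threshold can be computed. For a perturbation $x+\varepsilon f$ of a rational demand, the first violation occurs after about $(\kappa/(\varepsilon V(f)))^{\ell+1}$ observations, where $V(f)$ solves an isoperimetric problem. For the consumer above, with prices and income each varying by a factor of four, this limiting formula exceeds $160{,}000$. For a rational consumer, the same loss rate determines the width of the nonparametric bounds on the cost of living.

The results are asymptotic, and we do not estimate the sample size at which the limits become accurate. We also have no closed form for $\kappa$. We give explicit upper and lower bounds whose ratio tends to one as the number of goods grows.

Section~\ref{s:setup} sets out the model. Section~\ref{s:power} states the zero--one law (Theorem~\ref{t:main}) and derives power curves (Theorem~\ref{t:curve}). Section~\ref{s:ext} treats welfare bounds (Theorem~\ref{t:welfare}) and measurement error. Section~\ref{s:concl} concludes. Proofs are in the appendix.

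\subsection{Related Literature}

GARP characterises utility maximisation on finite data \citep{Afriat,Varian}. Its power is usually assessed against random behaviour \citep{Bronars} or by the share of choices that it excludes \citep{BC}. \citet{CT} show that this share vanishes exponentially in the number of goods when the number of observations is fixed. Here the goods are fixed, the sample grows, and the alternative is a deterministic demand.

The closest paper is \citet{GMT}, whose sampling framework we adopt. Building on \citet{BV}, they bound the power of the test that rejects when no rational demand with a known Lipschitz constant fits the data. They identify this test with Afriat's inequalities. However, Afriat's rationalisation need not obey the Lipschitz bound, and our results show that the difference matters. In our setting, Lipschitz functions that agree on the sample differ by $O((\log n/n)^{1/\ell})$ with high probability. Their test therefore detects departures far below the threshold for GARP.

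A deterministic literature connects Slutsky asymmetry to cycles. \citet{HR} show that symmetry is equivalent to the absence of continuous (Ville) cycles. \citet{Shafer} and \citet{JJ99} bound the number of observations in a revealed preference cycle, and we use an estimate of this kind to exclude very small cycles. \citet{JJ92} relate asymmetry to real income growth along Ville cycles and to the distance from rational demands. Our index $V(f)$ is a global version of their growth rate, weighted by the sampling design. \citet{AS} measure irrationality by Slutsky matrix norms. These papers do not determine when a random sample contains a cycle.

Our probabilistic tools come from first-passage percolation: subadditivity \citep{HW} and block arguments for large deviations \citep{Kesten}. \citet{HN} and \citet{HDH} study shortest paths through random points, and the latter obtain density-weighted geodesic limits. The parabolic step constraint below is among those for which \citet{BT} study the largest number of points on a path. We need the speed of such paths, and a version of the result that survives small changes in the constraint.

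\section{Setup}\label{s:setup}

There are $\ell=d+1\ge2$ goods, and the last is the numeraire. A budget is a pair $a=(p,I)\in\R^d_{>0}\times\R_{>0}$. Let $K$ be a compact box of budgets with nonempty interior. Let $O=\mathcal P\times\mathcal I$ be a bounded open box that contains $K$ and has its closure in the open positive orthant. The analyst draws $n$ budgets independently from a density $\mu$ on $K$, which is the restriction of a positive Lipschitz function on $\overline O$. We call these budgets the \emph{observations}.

A choice function $g:O\to\R^d$ gives the first $d$ quantities, and the numeraire quantity is $I-p\cdot g$. Write its Slutsky matrix as
\[
S=\mathsf D_pg+(\partial_Ig)g^\top=A-2H,\qquad A=\tfrac12(S-S^\top),\quad H=-\tfrac14(S+S^\top).
\]
Fix $M<\infty$. The class $\G$ consists of all $g$ with $\|g\|_{C^2}\le M$ for which all $\ell$ quantities and all eigenvalues of $H$ are at least $1/M$. Symmetry, $A=0$, is not imposed.

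For $a=(p,I)$ and $b=(p',I')$, there is a \emph{link} $a\to b$ if the bundle chosen at $b$ is affordable at $a$:
\begin{equation}\label{e:link}
I'\le I+g(b)\cdot(p'-p).
\end{equation}
A \emph{chain} is a finite sequence of links whose intermediate budgets are observations. We write $a\rp b$ if a chain leads from $a$ to $b$. A \emph{cycle} is a closed chain through two or more distinct observations. Almost surely \eqref{e:link} never holds with equality between distinct observations, so GARP rejects exactly when there is a cycle. Let $\Power(n;g)$ be the probability of this event.

\begin{mydef}[Rational Demand]
A choice function $x$ is \emph{rational on} $\Omega\subset O$ if its bundles are nonnegative on $\Omega$ and it has an expenditure function. By this we mean a continuous $E:\mathcal P\times U\to\R$, with $U$ an interval, that is strictly increasing in $u$, concave and differentiable in $p$, and such that every $a=(p,I)\in\Omega$ has a level $u(a)$ with
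\[
I=E(p,u(a)),\qquad x(a)=\nabla_pE(p,u(a)).
\]
\end{mydef}

The definition covers every continuous, strictly monotone and strictly convex preference on $\R^\ell_{\ge0}$. Conversely, such an $x$ maximises the utility $z\mapsto\sup\{u:(p,1)\cdot z\ge E(p,u)\text{ for all }p\in\mathcal P\}$.

\begin{mydef}[Distance from Rationality]
For $g\in\G$ and $a\in O$, put $\sigma=(\mu/\sqrt{\det H})^{1/(\ell+1)}$ and define the dual pair of norms
\[
\|v\|_a=\sigma^{-1}\sqrt{v^\top Hv},\qquad \|z\|_a^*=\sigma\sqrt{z^\top H^{-1}z},
\]
with $\mu$ and $H$ evaluated at $a$. The distance of $g$ from rationality on $\Omega$ is
\[
\dist(g;\Omega)=\inf_{x\text{ rational on }\Omega}\ \sup_{a\in\Omega}\|g(a)-x(a)\|_a^*.
\]
\end{mydef}

The first norm measures price changes and the second measures errors in quantities. An error counts for more where budgets are sampled densely and where substitution is weak. The Euclidean norm is written $|\cdot|$.

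\section{Asymptotic Theory}\label{s:power}

We first define the constant $\kappa$, then state the zero--one law, and then apply it to perturbations of a rational demand.

\subsection{The Percolation Constant}

Let $\Pi$ be a Poisson process of unit intensity on $\R^d\times\R$, with points $(q,t)$. We call $t$ time. A walker starts at the origin and may jump from $(q,t)$ to any $(q',t')\in\Pi$ with
\[
t'-t\ge|q'-q|^2.
\]
Let $T(r)$ be the earliest time at which she can reach a point with $q_1\ge r$, and define
\[
\kappa=\inf_{r>0}\frac{\Ex\,T(r)}r .
\]
In the application, $q$ is a rescaled price change and $t$ is a rescaled loss of real income. Put $\omega_k=\int_{\R^k}(1-|q|^2)^+\,dq=\pi^{k/2}/\Gamma(k/2+2)$.

\begin{prop}\label{p:kappa}
For every $d\ge1$,
\[
\sqrt{\frac{2(d+2)}{\mathrm e\,\pi^{d/(d+2)}}}\ \le\ \kappa\ \le\ 2+2\sqrt{1+\omega_{d-1}^{-2/(d+1)}} .
\]
In particular, $\kappa\sim\sqrt{2\ell/(\pi\mathrm e)}$ as $\ell\to\infty$.
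\end{prop}

\subsection{The Zero--One Law}

Throughout, let
\[
h=n^{-1/(\ell+1)}.
\]
Let $K_n^+$ be the set of budgets within $\sqrt h$ of $K$, and $K_n^-$ the set of budgets at distance at least $\sqrt h$ from the complement of $K$.

\begin{thm}\label{t:main}
For every $\delta\in(0,\kappa)$ there are $c>0$ and $n_0$ such that the following hold for all $n\ge n_0$ and all $g\in\G$.
\begin{enumerate}
\item[(i)] If $\dist(g;K_n^+)\le(\kappa-\delta)h$, then $\Power(n;g)\le\exp(-n^c)$.
\item[(ii)] If $\dist(g;K_n^-)\ge(\kappa+\delta)h$, then $\Power(n;g)\ge1-\exp(-n^c)$.
\end{enumerate}
\end{thm}

In words, passing GARP certifies that the consumer is within about $\kappa h$ of rationality, and it certifies nothing more. To first order, the detectable distance does not depend on the desired power. The two distances in the theorem differ only through budgets near the boundary of $K$, and the difference disappears in Theorem~\ref{t:curve}.

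The exponent reflects the shape of a useful link. A price step of length $h$ costs real income of order $h^2$. The next observation must therefore lie in a region of width $h$ in each of the $\ell-1$ price directions and of thickness $h^2$ in income. Such regions begin to be occupied when $nh^{\ell+1}$ is of order one.

The proof shows that, near any budget, the budgets revealed worse fill out the cone $t\ge\kappa|q|$. For (i), a rational demand within $(\kappa-\delta)h$ of $g$ has indifference surfaces flatter than these cones, so its utility falls along every chain that travels far enough. For (ii), any utility that rationalises the data must have indifference surfaces that stay out of the cones. Smoothing its expenditure function then produces a rational demand within $(\kappa+o(1))h$ of $g$.

\subsection{Power Analysis}

Call $x\in\G$ \emph{regular} if it is generated on $\overline O$ by a $C^3$ expenditure function $e$, defined for all positive prices and an open interval of utility levels, with $e_u>0$ and $\mathsf D_p^2e$ negative definite. A \emph{compensated path} at level $u$ is a piecewise $C^1$ price path $\gamma$ for which $(\gamma,e(\gamma,u))$ stays in the interior of $K$. Given $f\in C^2(\overline O;\R^d)$, put
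\[
\len(\gamma)=\int\frac{\|\dot\gamma\|}{e_u},\qquad
\Gamma_f(\gamma)=\int\frac{f\cdot\dot\gamma}{e_u},\qquad
V(f)=\sup_{\gamma}\frac{\Gamma_f(\gamma)}{\len(\gamma)}.
\]
The integrands are evaluated at $(\gamma,e(\gamma,u))$, and the norm is that of $x$. The supremum runs over nonconstant closed compensated paths at all levels. Thus $V(f)$ is the largest first-order gain in utility, per unit of length, that the perturbation creates around a loop.

\begin{thm}\label{t:curve}
Let $x$ be regular. Draw budgets one at a time, and let $N_\varepsilon$ be the first sample size at which the choices of $x+\varepsilon f$ violate GARP. As $\varepsilon\downarrow0$,
\[
\frac{\dist(x+\varepsilon f;K)}{\varepsilon}\to V(f),\qquad
\varepsilon^{\ell+1}N_\varepsilon\to\Big(\frac{\kappa}{V(f)}\Big)^{\ell+1}\quad\text{in probability}.
\]
The last limit is $+\infty$ if $V(f)=0$. If the perturbation breaks Slutsky symmetry to first order somewhere in $K$, then $V(f)>0$.
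\end{thm}

\citet{GMT} regress the logarithm of the sample size needed for $90\%$ power on $\log\varepsilon$. In our setting Theorem~\ref{t:curve} gives the limiting line: its slope is $-(\ell+1)$ and its intercept is $(\ell+1)\log(\kappa/V(f))$. Their simulated slope for four goods is about $-0.46$, against a limit of $-5$. Their design lets prices vary by a factor of a thousand and allows negative perturbed demands, so it lies outside our assumptions. The comparison suggests that such slopes should not be extrapolated to small departures.

\begin{example}
Take three goods with budget shares $\frac13+\varepsilon\log p_2$ and $\frac13-\varepsilon\log p_1$ for the first two. Let $p_1,p_2\in[\frac12,2]$ and $I\in[1,4]$ be independent and log-uniform. Use the coordinates $y=\Sigma^{1/2}\log p$, where $\Sigma=\frac19\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$. Then $|\Gamma_f|$ is $2\sqrt{27}$ times the area enclosed by a simple loop, and $\len$ is $((\log4)^3/(8\sqrt{27}))^{1/4}\approx0.503$ times Euclidean length. At middle utility levels the loops range over a rhombus with area $(\log 4)^2/\sqrt{27}$ and angles of $60$ and $120$ degrees.

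The least ratio of perimeter to area among subsets of a polygon circumscribed about a circle is $1/\text{inradius}+\sqrt{\pi/\text{area}}$ \citep{KL}. Here it is about $6.448$, so $V(f)\approx3.20$. Since $\kappa>1.288$, the limit of $\varepsilon^4N_\varepsilon$ exceeds $0.026$. Setting $\varepsilon=0.02$ gives the figure in the introduction.
\end{example}

\section{Welfare Bounds and Measurement Error}\label{s:ext}

\subsection{Inference on the Cost of Living}

Suppose that the consumer has a regular demand $x$. Add to the data her choice at a reference budget $a_0=(p_0,I_0)$ with utility $u_0$. The analyst wants to know $W=e(p_1,u_0)$, the income that compensates for a move to prices $p_1\neq p_0$. Write $z_k\in\R^\ell$ for the full bundle chosen at the observed budget $a_k=(p^k,I^k)$, including $k=0$. The bounds of \citet{Varian} are
\begin{align*}
W_n^+&=\min\{(p_1,1)\cdot z_k:\ a_k\rp a_0\},\\
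W_n^-&=\min\{(p_1,1)\cdot z:\ z\ge0,\ (p^k,1)\cdot z\ge I^k\text{ whenever }a_0\rp a_k\}.
\end{align*}
They satisfy $W_n^-\le W\le W_n^+$; see \citet{Knoblauch} on their tightness. Assume that some compensated path at level $u_0$ joins $p_0$ to $p_1$, and let $D$ be the infimum of the lengths of such paths.

\begin{thm}\label{t:welfare}
Almost surely,
\[
\lim_{n\to\infty}\frac{W_n^+-W}{h}=\lim_{n\to\infty}\frac{W-W_n^-}{h}=\kappa\,e_u(p_1,u_0)\,D .
\]
\end{thm}

The width of the bounds is therefore a geodesic distance between the two price vectors. The bounds are also asymptotically symmetric about the truth. Their midpoint has error $o(h)$, which is of smaller order than the error of either endpoint.

\subsection{Measurement Error}

Now let the recorded choices be $x(a_k)+\varepsilon_n\xi_k$, where $x$ is regular and the numeraire balances the budget. The errors $\xi_k\in\R^d$ are bounded, i.i.d., and independent of the budgets.

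\begin{prop}\label{p:noise}
If $\varepsilon_n/h^2\to\lambda\in(0,\infty)$, the probability that GARP rejects converges to
\[
1-\exp\Big\{-\omega_d\,(\lambda/4)^{\ell+1}\,\Ex\big[(\|\xi_1-\xi_2\|^*_{a_1})^{\ell+1}\big]\Big\}.
\]
\end{prop}

GARP thus reacts to noise of order $h^2$, but to systematic departures only at order $h$. At the sample size needed to detect a small Slutsky asymmetry, a rational consumer can be rejected because of much smaller recording errors.

\section{Conclusion}\label{s:concl}

On random budgets, GARP is asymptotically a measurement of one number, the weighted uniform distance from the consumer's demand to rationality. Its resolution is $\kappa n^{-1/(\ell+1)}$, and the same quantity fixes the precision of nonparametric welfare bounds. The value of $\kappa$ and the width of the transition between acceptance and rejection remain open.

\appendix
\section{Proofs}

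The letters $c$ and $C$ denote positive constants that may change from line to line. The ball of radius $R$ about the origin of $\R^{d+1}$ is $B_R$.

\subsection{A shape lemma for the Poisson model}

For $s\in[-1,1]$, an \emph{$s$-link} is a step whose displacement satisfies $\Delta t\ge|\Delta q|^2+s$. An \emph{$s$-chain} is a finite sequence of $s$-links whose intermediate points lie in $\Pi$. Its endpoints are arbitrary.

\begin{lem}\label{l:shape}
For every $\eta\in(0,1)$ there are $s,c>0$ such that, for all large $R$, the following hold with probability at least $1-\exp(-cR)$.
\begin{enumerate}
\item[(a)] $B_R$ contains at most $2\operatorname{vol}(B_R)$ points of $\Pi$, and every ball of radius $\eta\sqrt R$ in $B_R$ contains at least one.
\item[(b)] The displacement of every $(-s)$-chain in $B_R$ satisfies $\Delta t\ge\kappa|\Delta q|-\eta R$.
\item[(c)] Any two points of $B_{R/3}$ with $\Delta t\ge\kappa|\Delta q|+\eta R$ are joined by an $s$-chain in $B_R$.
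\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from Poisson tail bounds and a union bound over a grid, since the small balls have volume at least $cR$.

\medskip\noindent\textbf{Step 1: a first moment.}
For a unit vector $\nu$ and $\beta,\lambda>0$, let
\[
m(\beta,\lambda)=\int_{t\ge|q|^2}\exp(\beta\nu\cdot q-\lambda t)\,dq\,dt
=\pi^{d/2}\lambda^{-(d+2)/2}\exp\Big(\frac{\beta^2}{4\lambda}\Big).
\]
Sum $\exp(\beta\nu\cdot q-\lambda t)$ over the endpoints of all $k$-step walks from the origin. By the Mecke formula the expected sum is $m^k$. If $m<1$, Markov's inequality gives
\begin{equation}\label{e:first}
\Pr(\text{some walk reaches }\nu\cdot q\ge r\text{ by time }t)\le\frac m{1-m}\exp(\lambda t-\beta r).
\end{equation}
Hence $\kappa\ge\beta/\lambda>0$. The same computation shows that only finitely many walks end by any given time.

\medskip\noindent\textbf{Step 2: crude connections.}
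We claim that there is $C_1$ with the following property. For each $\delta>0$, with probability at least $1-\exp(-cR)$, any $(q,t),(q',t')\in B_R$ with $\Delta t\ge C_1|\Delta q|+\delta R$ are joined by a $1$-chain whose $q$-coordinates stay within $|\Delta q|+C$ of $q$.

Tile $\R^d$ by unit cubes. Fix a shortest sequence of face-adjacent cubes $Z_0,\dots,Z_k$ from the cube of $q$ to that of $q'$, so that $k\le\sqrt d|\Delta q|+d$. Start at time $\lceil t\rceil$. For $j=0,\dots,k$, wait $d+4$ units of time and then take the next point of $\Pi$ in $Z_j\times\R$. These steps are $1$-links, and after one more wait any point over $Z_k$ can be reached. The $k+1$ random delays are independent standard exponentials. Their sum exceeds $2(k+1)+\delta R/2$ with probability at most $\exp(-\delta R/4)$. There are only polynomially many triples $(Z_0,Z_k,\lceil t\rceil)$, which proves the claim.

For $s\in[0,1]$, define $T_s(r)$ like $T(r)$ but with $s$-links. The construction also shows that $T_s(r)\le T_1(r)$ has an exponential tail.

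\medskip\noindent\textbf{Step 3: proof of (c).}
Fix $\delta>0$, small relative to $\eta$, and choose $r_0$ with $\Ex T(r_0)<(\kappa+\delta)r_0$. Almost surely the links of an optimal walk are strict inequalities, so $T_s(r_0)=T(r_0)$ for small $s$. By dominated convergence we can fix $s>0$ with $\Ex T_s(r_0)<(\kappa+\delta)r_0$.

Follow an optimal $s$-walk until it has advanced by at least $r_0$ in a direction $\nu$, and restart from its endpoint. Each restart occurs at a stopping time for the filtration generated by $\Pi$ in time order. The displacements of the successive blocks are therefore i.i.d. By Step 2 and \eqref{e:first}, the diameter of a block has an exponential tail. By rotational symmetry the mean displacement is $\bar r(\nu,\kappa')$, where $\bar r\ge r_0$ and $\kappa'\le\kappa+\delta$.

Fix a point $w_0$ and $y\in\R^d$ with $|y|\le R$. Run the blocks in the direction of $y$, starting from the first point of $\Pi$ after $w_0$ over the same unit cube. By Cram\'er's bound, with probability at least $1-\exp(-cR)$ we obtain an $s$-chain of points of $\Pi$ that follows the segment from $w_0$ to $w_0+(y,\kappa'|y|)$, including its two ends, to within $\delta R$. This holds simultaneously for all $(w_0,y)$ in a $\delta R$-net of bounded cardinality.

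Given $w,w'$ as in (c), choose $w_0$ in the net near $w+(0,\eta R/3)$ and $y$ near $\Delta q$. The gaps between $w$, this chain and $w'$ have width $O(\delta R)$ and duration at least $\eta R/3-O(\delta R)$. Step 2 bridges them. The resulting chain lies in $B_R$. It remains an $s$-chain if $s$ is decreased.

\medskip\noindent\textbf{Step 4: a weak form of (b).}
Restarting as above bounds $T(r)$ by a sum of $\lceil r/r_0\rceil$ independent copies of $T(r_0)$, for any $r_0$. The law of large numbers gives $\Ex(T(r)/r-\kappa)^+\to0$. Since $\Ex T(r)/r\ge\kappa$, it follows that $T(r)/r\to\kappa$ in probability.

Apply this to finitely many directions, radii and starting points. With probability tending to one as $L\to\infty$, every $0$-chain from a point of a fixed $\delta L$-net of $B_{2L}$ to a point of $\Pi\cap B_L$ has $\Delta t\ge\kappa|\Delta q|-\delta L$. By Step 2, every point of $\Pi\cap B_L$ can be reached from a net point within distance $C\delta L$. Concatenate the two chains and recall that $\delta$ is arbitrary. For each $\delta>0$, with probability tending to one,
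\begin{equation}\label{e:weak}
\text{every $0$-chain between points of $\Pi\cap B_L$ has }\ \Delta t\ge\kappa|\Delta q|-\delta L .
\end{equation}

\medskip\noindent\textbf{Step 5: proof of (b).}
Fix $0<\delta<\min(\kappa,\eta/3)$ and let $\Psi(q,t)=t-(\kappa-\delta)|q|$. This function is superadditive, and $|\Psi(w)|\le(1+\kappa)|w|$. Choose $\alpha\in(0,1/8]$ such that $\Psi(w)\ge3\alpha|w|$ on the cone $t\ge\kappa|q|$. The displacement of any $(-1)$-link satisfies $\Psi(w)\ge|w|/2-C_2$ for a constant $C_2$.

Let $L\ge2C_2$. A \emph{leg} is a $(-s)$-chain of points of $\Pi$ that ends at its first point at distance at least $L$ from its start. Splitting off the last link shows that its displacement satisfies
\begin{equation}\label{e:leg}
\Psi(w)\ge|w|/2-(2+\kappa)L .
\end{equation}
Call the leg \emph{fast} if $\Psi(w)<2\alpha|w|$. By \eqref{e:leg}, a fast leg has $|w|<4(2+\kappa)L$.

Tile $\R^{d+1}$ by cubes of diameter $\alpha L/(1+\kappa)$, and call a cube \emph{bad} if a fast leg starts in it. This event depends only on the points within $4(2+\kappa)L$ of the cube. Its probability $\rho$ can be made as small as we wish. Indeed, for $s=0$ it tends to zero as $L\to\infty$, by \eqref{e:weak}. For fixed $L$, the $(-s)$-links among the finitely many relevant points are $0$-links once $s$ is small enough.

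Take any $(-s)$-chain of points of $\Pi$ in $B_R$, and let $Q_0$ be the cube in which it starts. From its last point in $Q_j$, follow the chain for one leg, with displacement $w_j$, and let $Q_{j+1}$ be the cube reached. Stop when no full leg remains. The cubes $Q_0,\dots,Q_k$ are distinct. Put $m=\sum_{j<k}\lceil|w_j|/L\rceil$, and let $b$ be the number of bad cubes among $Q_0,\dots,Q_{k-1}$. A displacement within one cube has $\Psi\ge-\alpha L$. By superadditivity and \eqref{e:leg}, the total displacement $w$ satisfies
\[
\Psi(w)\ge\alpha Lm/2-(2+\kappa)L(b+1).
\]
If $\Psi(w)<-\delta R/2$ and $R$ is large, then $m\ge b\ge cR$ and $b\ge\alpha m/(4+2\kappa)$.

Given $Q_0$ and $m$, there are at most $C_3^m$ possible sequences of cubes. This is because $m$ has at most $2^m$ compositions, and a part of size $i$ allows at most $(Ci)^{d+1}$ choices of the next cube. Any set of distinct cubes contains a fraction at least $1/C_4$ whose badness events are independent. Neither $C_3$ nor $C_4$ depends on $L$ or $s$. The probability that some sequence has $b\ge\alpha m/(4+2\kappa)$ is thus at most
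\[
(2C_3)^m\rho^{\alpha m/(C_4(4+2\kappa))}\le2^{-m},
\]
once $L$ and $s$ are fixed so that $\rho$ is small. Sum over $m\ge cR$ and over $Q_0$. With probability at least $1-\exp(-cR)$, all these chains have $\Psi(w)\ge-\delta R/2$. Allowing arbitrary endpoints lowers $\Psi$ by at most $2C_2$. Since $|\Delta q|\le2R$, we obtain $\Delta t\ge\kappa|\Delta q|-3\delta R$.
\end{proof}

\subsection{Proof of Proposition \ref{p:kappa}}

In Step 1 take $\lambda=\mathrm e\,\pi^{d/(d+2)}$. Then $m(\beta,\lambda)<1$ whenever $\beta^2<2\lambda(d+2)$, and $\kappa\ge\beta/\lambda$ gives the lower bound.

For the upper bound, write $q=(q_1,q_\perp)$ and jump directly to the first point with $r\le q_1\le r+1$ and $t\ge(r+1)^2+|q_\perp|^2$. Up to time $(r+1)^2+y$ this region has volume $\omega_{d-1}y^{(d+1)/2}$. Hence $\Ex T(r)\le(r+1)^2+\omega_{d-1}^{-2/(d+1)}$. Divide by $r$ and minimise. By Stirling's formula both bounds are asymptotic to $\sqrt{2d/(\pi\mathrm e)}$. \qed

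\subsection{Local coordinates}

From now on $R=h^{-1/(4d+8)}$. This is a positive power of $n$, with $R\le h^{-1/12}$ and $R^{d+1}\le h^{-1/4}$. All estimates are for large $n$ and are uniform over $g\in\G$ and over base points. Constants outside probability bounds do not depend on the tolerance $\eta$.

Fix $a=(p_a,I_a)\in K$, and evaluate $H$, $A$ and $\sigma$ at $a$. For a budget $b=(p,I)$, put
\[
v=p-p_a,\qquad \tau=I_a+g(a)\cdot v-v^\top Hv-I,\qquad
(q,t)=\Big(\frac{\sigma H^{1/2}v}h,\ \frac{\sigma^2\tau}{h^2}\Big).
\]
We call $(q,t)$ the \emph{chart} at $a$. It satisfies $dq\,dt=n\mu(a)\,dp\,dI$ and $\|v\|_a=h|q|/\sigma^2$. Taylor's theorem gives, for all $b\in O$,
\begin{equation}\label{e:taylor}
g(b)=g(a)-2Hv+Av+O(|\tau|+|v|^2).
\end{equation}
Substituting in \eqref{e:link}, we find that $b\to b'$ if and only if
\begin{equation}\label{e:rule}
\tau'-\tau\ge(v'-v)^\top H(v'-v)-Av'\cdot(v'-v)+O\big((|\tau'|+|v'|^2)\,|v'-v|\big).
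\end{equation}
Call $a$ \emph{flat} if $|A(a)|\le h^{1/3}$, and \emph{inner} if it is at distance at least $\sqrt h/4$ from the complement of $K$.

\begin{lem}\label{l:good}
Fix $\eta\in(0,1/8)$. With probability at least $1-\exp(-cR)$, the following hold in the chart at every $a\in K$.
\begin{enumerate}
\item[(a)] $B_R$ contains at most $CR^{d+1}$ observations. If $a$ is inner, every ball of radius $\eta\sqrt R$ in $B_R$ contains one.
\item[(b)] If $a$ is flat, every chain in $B_R$ has $\Delta t\ge\kappa|\Delta q|-\eta R$.
\item[(c)] If $a$ is flat and inner, any two budgets in $B_R$ with $\Delta t\ge\kappa|\Delta q|+\eta R$ are joined by a chain.
\end{enumerate}
\end{lem}

\begin{proof}
Outside an event of probability $\exp(-cn^{1/3})$, the sample lies between two Poisson samples of mean sizes $n\pm n^{2/3}$. Fix $a$. The budgets in $B_{5R}$ are within $O(hR)$ of $a$. The observations there are thus contained in a homogeneous Poisson process of intensity $1+o(1)$ in the chart. If $a$ is inner, they also contain one of intensity $1-o(1)$. A dilation $(q,t)\mapsto(\beta q,\beta^2t)$ with $\beta=1+o(1)$ normalises either intensity to one.

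If $a$ is flat, then on $B_{5R}$ the rule \eqref{e:rule} reads
\[
\Delta t\ge|\Delta q|^2+O(h^{1/3}R^2+hR^3),
\]
and the error is $o(1)$. For any fixed $s>0$, every link is therefore a $(-s)$-link and every $s$-link is a link, also after the dilation. Apply Lemma~\ref{l:shape} with radius $4R$ and tolerance $\eta/10$. This proves the claims at $a$, with radius $1.2R$ and tolerance $\eta R/2$ (or $\eta\sqrt R/2$). The argument is unchanged if the thresholds defining flat and inner are relaxed by a factor of two.

Finally, take a union bound over an $n^{-2}$-net of $K$. Since $g$, $H$ and $\sigma$ are Lipschitz and $h^{-2}\le n$, the chart at any point differs by $o(1)$ from the chart at the nearest net point.
\end{proof}

Now let $x$ be rational near $a$, with expenditure function $E$. Along its indifference surface through $a$, define
\begin{align*}
Z(p)&=(g-x)\big(p,E(p,u(a))\big),\\
\theta_a(v)&=I_a+g(a)\cdot v-v^\top Hv-E(p_a+v,u(a)).
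\end{align*}
In the chart this surface is the graph of $\Theta_a(q)=\sigma^2\theta_a(v)/h^2$. A budget $b$ has $u(b)\ge u(a)$ exactly when $t\le\Theta_a(q)$, and $u(b)\le u(a)$ exactly when $t\ge\Theta_a(q)$.

\begin{lem}\label{l:level}
Suppose that $x$ is rational and $|g-x|\le hR$ on the ball of radius $\sqrt h/4$ about $a$. Then $a$ is flat, and for $|v|\le2h^{3/4}$,
\[
\theta_a(v)=o(h),\qquad\nabla\theta_a(v)=Z(p_a+v)+o(h).
\]
\end{lem}

\begin{proof}
The surface has bounded slope while it is in the ball, so it stays there for $|v|\le c\sqrt h$. On that range \eqref{e:taylor} gives
\begin{equation}\label{e:grad}
\nabla\theta_a(v)=Z(p_a+v)-Av+O(|\theta_a(v)|+|v|^2).
\end{equation}
Gronwall's inequality along rays yields $|\theta_a(v)|\le C(hR|v|+|v|^2)$. Hence $\nabla\theta_a=-Av+O(hR)$ when $|v|=c\sqrt h$. A gradient integrates to zero around the circle of this radius in each coordinate plane. So $|A|\le CR\sqrt h\le h^{1/3}$. For $|v|\le2h^{3/4}$, the quantities $|Av|$, $|\theta_a|$ and $|v|^2$ in \eqref{e:grad} are all $o(h)$.
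\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

We work on the event of Lemma~\ref{l:good}, with $\eta$ small in terms of $\delta$. The rest of the argument is deterministic. Part (i) follows from the next lemma, applied with $\delta/4$ in place of $\delta$.

\begin{lem}\label{l:confine}
Suppose that $x$ is rational on $K_n^+$ and $\|g-x\|^*\le(\kappa-2\delta)h$ there. Then there is no cycle. Moreover, if $a,b\in K$ and $a\rp b=(p,I)$, then $I\le E(p,u(a))+Ch^2R$.
\end{lem}

\begin{proof}
By Lemma~\ref{l:level}, every $a\in K$ is flat and
\begin{equation}\label{e:slope}
|\Theta_a(q)|\le(\kappa-\delta)|q|\qquad\text{whenever }|v|\le2h^{3/4}.
\end{equation}
This range includes $|q|\le R$.

\medskip\noindent\textbf{Step 1: long links lose income.}
For $b'=(p',I')\in K$, consider the convex function
\[
k(v)=I'+g(b')\cdot v-E(p'+v,u(b'))=v^\top H(b')v+\theta_{b'}(v).
\]
It vanishes at zero. By \eqref{e:slope} it is at least $c|v|^2-Ch|v|$ for $|v|\le h^{3/4}$. Thus $k(v)\ge h|v|$ when $|v|=h^{3/4}$, and by convexity also for larger $|v|$. So $k(v)\ge h|v|-Ch^2$ everywhere. By \eqref{e:link}, any link $(p,I)\to b'$ satisfies
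\begin{equation}\label{e:long}
I-E(p,u(b'))\ge k(p-p')\ge h|p-p'|-Ch^2.
\end{equation}

\medskip\noindent\textbf{Step 2: confinement.}
Consider a chain in $K$ that starts at $a$ and along which $u\ge u(a)$. We claim that it stays in $B_{\lambda R}$ in the chart at $a$, for a small constant $\lambda$ that does not depend on $\eta$. Otherwise, let $b'$ be its first point outside that ball and $b$ the preceding point. Then
\[
I-E(p,u(b'))\le I-E(p,u(a))=h^2\sigma^{-2}(\Theta_a(q)-t)\le C\lambda h^2R .
\]
So \eqref{e:long} gives $|q'|\le C\lambda R$. Next, $t'\le\Theta_a(q')\le C\lambda R$, while \eqref{e:rule} gives $t'\ge t-o(1)(1+|t'|)$. For small $\lambda$ it follows that $b'\in B_R$. Lemma~\ref{l:good}(b) and \eqref{e:slope} now yield
\[
\kappa|q'|-\eta R\le t'\le(\kappa-\delta)|q'| .
\]
Hence $|q'|+|t'|\le C\eta R/\delta$. For small $\eta$ this puts $b'$ in $B_{\lambda R}$, a contradiction.

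Given any chain from $a$ to $b$, apply the claim from its point $a'$ of lowest utility. This gives $I\le E(p,u(a'))+Ch^2R\le E(p,u(a))+Ch^2R$.

\medskip\noindent\textbf{Step 3: no small cycles.}
Suppose that $k$ distinct observations form a cycle, and use the chart at the one with lowest utility. The cycle lies in $B_R$ by Step 2, so $k\le Ch^{-1/4}$ by Lemma~\ref{l:good}(a). Let $\Lambda=\sum_i|v_{i+1}-v_i|\le CkhR$ and $\bar\tau=\max_i|\tau_i|$. Since $|v_i|\le\Lambda$, the last two terms of \eqref{e:rule} have absolute values that sum over the cycle to at most
\[
\beta=C(h^{1/3}\Lambda+\bar\tau+\Lambda^2)\Lambda .
\]
The coordinate $\tau$ starts and ends at zero, and its total decrease is at most $\beta$. So $\bar\tau\le\beta$. As $\Lambda=o(1)$, this implies $\beta\le C(h^{1/3}+\Lambda)\Lambda^2$. It also implies $\Lambda>0$, because the observations are distinct. Summing \eqref{e:rule} and using the Cauchy--Schwarz inequality gives $c\Lambda^2/k\le\beta$. Therefore
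\[
1\le Ck(h^{1/3}+khR)\le C(h^{1/12}+h^{1/2}R),
\]
which is false for large $n$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Suppose that there is no cycle. We construct a rational demand close to $g$. Finite budget-exhausting data that satisfy the strong axiom are generated by a continuous, strictly monotone and strictly concave utility on $\R^\ell_{\ge0}$ \citep{MR}. Let $x$, $E$ and $u$ be its demand, expenditure function and indirect utility. Then $x=g$ at the observations, and $u(b)\le u(a)$ whenever $b$ is an observation with $a\rp b$.

\medskip\noindent\textbf{Step 1: a crude bound.}
Let $a$ be inner and suppose that $z=g(a)-x(a)\ne0$. Let $\nu$ be the unit vector along $H^{-1/2}z$. Choose an observation $b=(p,I)$ within $\eta\sqrt R$ of $(\sqrt R\,\nu/4,\,R/2)$ in the chart. Since $Av\cdot v=0$, \eqref{e:rule} shows that $a\to b$ with strict inequality. So $u(a)>u(b)$, and the bundle of $x$ at $a$ is not affordable at $b$. That is, $I<I_a+x(a)\cdot v$, or
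\[
z\cdot v<\tau+v^\top Hv\le Ch^2R .
\]
The choice of $\nu$ gives $z\cdot v\ge c|z|h\sqrt R$. Hence $|g-x|\le Ch\sqrt R$ at every inner budget.

\medskip\noindent\textbf{Step 2: a sharp bound on averages.}
Let $a$ be at distance at least $\sqrt h/2$ from the complement of $K$. By Step 1 and Lemma~\ref{l:level}, $a$ is flat and $|\nabla\Theta_a|\le C\sqrt R$ for $|q|\le R$. Given $|q|\le R/(4+4\kappa)$, choose an observation $b$ within $\eta\sqrt R$ of $(q,\kappa|q|+2\eta R)$. Lemma~\ref{l:good}(c) gives $a\rp b$, so $\Theta_a(q_b)\le t_b$. It follows that $\Theta_a(q)\le\kappa|q|+C\eta R$. Return to the original units and use Lemma~\ref{l:level} again. For a fixed small $c_0$ and every $w\in\R^d$ with $|w|=c_0hR$,
\begin{equation}\label{e:avg}
\int_0^1Z(p_a+rw)\cdot w\,dr\le(\kappa+C\eta)\,h\,\|w\|_a .
\end{equation}

\medskip\noindent\textbf{Step 3: smoothing.}
Let $\varphi$ be a smooth, even probability density on $\R^d$, supported in $|y|\le h^{3/4}$, with $\int|\nabla\varphi|\le Ch^{-3/4}$. Put
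\[
\bar E(p,u)=\int E(p+y,u)\varphi(y)\,dy .
\]
This function is continuous, concave and differentiable in $p$, and strictly increasing in $u$. Prices are bounded away from zero, so $\bar E=(1+O(h^{3/4}))E$. In particular, its graphs cover $O$. Let $\bar x$ be the choice function that it generates.

Fix $\bar a=(p,\bar E(p,u))\in K_n^-$ and let $a=(p,E(p,u))$, so that $|a-\bar a|\le Ch^{3/4}$. Define $Z$ on the surface through $a$, and let $\bar Z=Z*\varphi$. Average the identity
\[
E(p+y,u)=I_a+g(a)\cdot y-y^\top Hy-\theta_a(y)
\]
and its gradient against $\varphi$. By Lemma~\ref{l:level} and the evenness of $\varphi$, we get $|a-\bar a|=o(h)$ and
\[
g(\bar a)-\bar x(\bar a)=\bar Z(p)+o(h).
\]
Now apply \eqref{e:avg} at each budget $(p+y,E(p+y,u))$, with the same $w$, and average over $y$. The norms at these budgets agree with the norm at $\bar a$ up to a factor $1+o(1)$. Thus
\[
\int_0^1\bar Z(p+rw)\cdot w\,dr\le(\kappa+C\eta)\,h\,\|w\|_{\bar a}.
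\]
Step 1 gives $|\nabla\bar Z|\le Ch^{1/4}\sqrt R$ on the segment, so $\bar Z$ varies there by $O(h^{5/4}R^{3/2})=o(h)$. The direction of $w$ is arbitrary, and so
\[
\|g(\bar a)-\bar x(\bar a)\|^*_{\bar a}\le(\kappa+C\eta)h .
\]
The quantities of $g$ are at least $1/M$, so those of $\bar x$ are positive on $K_n^-$, and $\bar x$ is rational there. For small $\eta$ we conclude that $\dist(g;K_n^-)<(\kappa+\delta)h$. Under the hypothesis of (ii), the event of Lemma~\ref{l:good} therefore forces a cycle.
\end{proof}

\subsection{Proof of Theorem \ref{t:curve}}

Let $K_u=\{p:(p,e(p,u))\in K\}$, and define $K_u^\circ$ in the same way from the interior of $K$. We first deal with the boundary of these sets.

\begin{lem}\label{l:smooth}
Let $K_u\neq\emptyset$ and $\beta\ge0$. Suppose that $\psi_0$ is locally Lipschitz on $K_u^\circ$ and $\|f-e_u\nabla\psi_0\|^*\le\beta$ almost everywhere. Then there are smooth $\psi_j:\R^d\to\R$ that converge to $\psi_0$ pointwise on $K_u^\circ$ and satisfy $\limsup_j\max_{K_u}\|f-e_u\nabla\psi_j\|^*\le\beta$.
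\end{lem}

\begin{proof}
Let $a_+$ be the corner of $K$ with the lowest prices and highest income, and $a_-$ the opposite corner. If $u$ is the utility of either corner, then $K_u$ is a single point and an affine function suffices.

Otherwise, take $a=(p,I)\in K$ at level $u$. The affine function $(p',I')\mapsto I'-I-x(a)\cdot(p'-p)$ is positive at $a_+$ and negative at $a_-$. It vanishes at one point $m(a)$ of the open diagonal between them. This point is interior to $K$, and is a $C^1$ function of $p$ near $K_u$. Let $X(p)$ be the price component of $m(a)-a$, and put $\Phi_r(p)=p+rX(p)$. The budget at level $u$ over $\Phi_r(p)$ is $a+r(m(a)-a)+O(r^2)$. For small $r>0$, the map $\Phi_r$ therefore sends a neighbourhood of $K_u$ into $K_u^\circ$.

As $r\to0$, $\Phi_r$ tends to the identity in $C^1$. Since $\nabla\psi_0$ is bounded, $\psi_0\circ\Phi_r$ satisfies the required bound with $\beta+o(1)$ almost everywhere near $K_u$. Mollify it at a sufficiently fine scale and multiply by a cutoff equal to one near $K_u$.
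\end{proof}

We also use the following construction. If $\psi(p,u)$ is smooth and $\varepsilon$ is small, then
\begin{equation}\label{e:tilt}
E(p,u)=e\big(p,u+\varepsilon\psi(p,u)\big)
\end{equation}
is concave in $p\in\mathcal P$ and strictly increasing in $u$, over a compact range of levels that covers $O$. It generates the rational demand $x+\varepsilon e_u\nabla_p\psi+O(\varepsilon^2)$. Write $g_\varepsilon=x+\varepsilon f$ and $V=V(f)$. After enlarging $M$, we have $g_\varepsilon\in\G$ for small $\varepsilon$, and its norms converge uniformly to those of $x$.

\medskip\noindent\textbf{Step 1: an upper bound on the distance.}
Fix a base point in each component of $K_u^\circ$. Let $\psi_0(p)$ be the supremum of $\Gamma_f(\gamma)-V\len(\gamma)$ over compensated paths from the base point to $p$. This is the usual potential from the theory of cyclical monotonicity. Closing each path with a fixed return path shows that $\psi_0$ is finite. Appending short segments shows that it is locally Lipschitz and that $\|f-e_u\nabla\psi_0\|^*\le V$ almost everywhere.

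Fix $\delta>0$. Lemma~\ref{l:smooth} gives a smooth $\psi^u$ with $\|f-e_u\nabla\psi^u\|^*<V+\delta$ on $K_u$. By compactness the inequality persists at all budgets of $K$ with utility near $u$. A partition of unity in $u$ then yields a smooth $\psi(p,u)$ with $\|f-e_u\nabla_p\psi\|^*<V+\delta$ on $K$, and hence on a fixed neighbourhood $\Omega$ of $K$. By \eqref{e:tilt},
\[
\limsup_{\varepsilon\downarrow0}\ \dist(g_\varepsilon;\Omega)/\varepsilon\le V+\delta .
\]

\medskip\noindent\textbf{Step 2: a lower bound.}
Fix a closed compensated path $\gamma$, and let $\Omega'$ be a compact neighbourhood of its budgets inside the interior of $K$. Suppose that $x'$ is rational on $\Omega'$ and $\|g_\varepsilon-x'\|^*\le\beta\varepsilon$ there, for a fixed $\beta$. Follow the indifference surface of $x'$ from the initial budget of $\gamma$, and write its height over $\gamma(r)$ as $e(\gamma(r),u(r))$. While this curve is in $\Omega'$,
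\[
e_u\dot u=(x'-x)\cdot\dot\gamma\ge\varepsilon\big(f\cdot\dot\gamma-(\beta+o(1))\|\dot\gamma\|\big).
\]
The equality gives $\dot u=O(\varepsilon)$, so the curve does not leave $\Omega'$. The surface is a graph over prices, so $u(r)$ returns to its initial value. Integrating gives $\Gamma_f(\gamma)\le\beta\len(\gamma)+o(1)$. Hence
\[
\liminf_{\varepsilon\downarrow0}\ \dist(g_\varepsilon;\Omega')/\varepsilon\ge\Gamma_f(\gamma)/\len(\gamma).
\]

\medskip\noindent\textbf{Step 3: conclusion.}
Let $n=\lfloor\lambda\varepsilon^{-(\ell+1)}\rfloor$ with $\lambda>0$. Eventually $\Omega'\subset K_n^-\subset K\subset K_n^+\subset\Omega$. The distances on the three middle sets are therefore all $\varepsilon(V+o(1))=(\lambda^{1/(\ell+1)}V+o(1))h$. By Theorem~\ref{t:main}, $\Pr(N_\varepsilon\le n)$ tends to zero if $\lambda<(\kappa/V)^{\ell+1}$ and to one if $\lambda>(\kappa/V)^{\ell+1}$.

Finally, regard $\phi=f/e_u$ as a function of $(p,u)$. Since $\nabla_pe_u=e_u\partial_Ix$, the Slutsky matrix of $g_\varepsilon$ satisfies
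\[
S_{ij}-S_{ji}=\varepsilon e_u(\partial_{p_j}\phi_i-\partial_{p_i}\phi_j)+O(\varepsilon^2).
\]
If the first-order term is nonzero somewhere in $K$, it is nonzero at an interior budget. Green's theorem then gives a small loop with $\Gamma_f>0$. \qed

\subsection{Proof of Theorem \ref{t:welfare}}

Fix $\delta>0$. We work on the event of Lemma~\ref{l:good}, with $g=x$ and $\eta$ small. By the Borel--Cantelli lemma, this event almost surely holds for all large $n$.

\medskip\noindent\textbf{Step 1: the bounds are no wider than claimed.}
Choose a polygonal compensated path $\gamma$ from $p_0$ to $p_1$ with $\len(\gamma)\le D+\delta$. Divide it at points $\pi_0=p_0,\dots,\pi_J=p_1$ into segments of length between $c_0hR$ and $2c_0hR$, with $c_0$ small. Starting from $u_0$, define
\[
u_{j+1}=u_j-(\kappa+\delta)h\,\|\pi_{j+1}-\pi_j\|/e_u,\qquad b_j=(\pi_j,e(\pi_j,u_j)),
\]
where the norm and $e_u$ are evaluated over $\pi_j$ at level $u_0$. Then $u_J=u_0-(\kappa+\delta)h\len(\gamma)+o(h)$.

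Apply Lemma~\ref{l:level} with $Z=0$. In the chart at $b_j$, a budget $(p,e(p,u))$ with $|p-\pi_j|=O(hR)$ and $|u-u_j|=O(h^2R)$ has $t=\sigma^2h^{-2}e_u\,(u_j-u)+o(R)$. So $b_{j+1}$ lies in $B_{R/2}$, with $t=(\kappa+\delta)|q|+o(R)$ and $|q|\ge cR$. Say that a budget is \emph{near} $b_j$ if $|p-\pi_j|=o(hR)$ and $|u-u_j|=o(h^2R)$. By Lemma~\ref{l:good}(c), every budget near $b_j$ is joined to every budget near $b_{j+1}$. By Lemma~\ref{l:good}(a), there is an observation near each $b_j$. Hence $a_0\rp b$ for every $b$ near $b_J$.

In the chart at $b_J$, choose observations within $C\sqrt R$ of the origin, with $q$-coordinates in each of the $2^d$ open orthants. Then $p_1$ is a convex combination of their prices, and the same combination of their incomes is $e(p_1,u_J)+O(h^2R)$. Averaging the corresponding constraints in the definition of $W_n^-$ gives $W_n^-\ge e(p_1,u_J)-o(h)$.

Run the same construction along the reversed path, with the initial level chosen so that it ends at $a_0$. This gives $(p_1,I)\rp a_0$ for some $I=e(p_1,u_0+(\kappa+\delta)h\len(\gamma))+o(h)$. The first link of that chain shows that $W_n^+\le I$. Both ratios in the theorem thus have upper limit at most $(\kappa+\delta)(D+\delta)e_u(p_1,u_0)$.

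\medskip\noindent\textbf{Step 2: the bounds are no narrower.}
Apply Lemma~\ref{l:smooth}, with $f=0$ and $\beta=1$, to the geodesic distance from $p_0$ in $K_{u_0}^\circ$, extended by zero to any other components. After rescaling and subtracting a constant, we obtain a smooth $\psi$ with
\[
\psi(p_0)=0,\qquad\psi(p_1)\ge\kappa D-\delta,\qquad\max_{K_{u_0}}\|e_u\nabla\psi\|^*<\kappa .
\]
Let $\chi(u)\in[0,1]$ be a smooth cutoff that equals one near $u_0$ and has small support. By \eqref{e:tilt}, the functions $E^\pm(p,u)=e(p,u\pm h\chi(u)\psi(p))$ generate rational demands within $\kappa'h$ of $x$ on $K_n^+$, for some fixed $\kappa'<\kappa$. Lemma~\ref{l:confine} applies to both. Both assign the level $u_0$ to $a_0$.

By definition $(p_1,W_n^+)\rp a_0$, and this budget lies in $K$ by Step 1. Lemma~\ref{l:confine} shows that its level under $E^+$ is at least $u_0-o(h)$. Hence $W_n^+\ge e(p_1,u_0+h\psi(p_1))-o(h)$.

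Next let $I=E^-(p_1,u_0)+\delta h$. By Lemma~\ref{l:confine}, no chain leads from $a_0$ to $(p_1,I)$. The bundle chosen at $(p_1,I)$ therefore satisfies every constraint in the definition of $W_n^-$. Hence $W_n^-\le e(p_1,u_0-h\psi(p_1))+\delta h$. Letting $\delta\to0$ along a sequence completes the proof. \qed

\subsection{Proof of Proposition \ref{p:noise}}

Write $\varepsilon=\varepsilon_n$, so that $n^2\varepsilon^{d+2}\to\lambda^{d+2}$. The function $e$ is uniformly strictly concave in prices on the relevant compact set. A link from a budget with true utility $u$ to one with true utility $u'$ therefore requires $u-u'\ge c|\Delta p|^2-C\varepsilon|\Delta p|$. Consequently
\begin{equation}\label{e:noise}
y:=u-u'+C\varepsilon^2\ge c|\Delta p|^2 .
\end{equation}
Around a cycle of length $k$, the variables $y$ sum to $Ck\varepsilon^2$. The probability that $k$ given observations form a cycle in a given order is thus at most
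\[
\exp(Ck)\Big(C\int_{y\ge c|v|^2}\exp(-y/\varepsilon^2)\,dv\,dy\Big)^{k-1}\le C^k\varepsilon^{(d+2)(k-1)}.
\]
So the expected number of cycles with $k\ge3$ is $O(1/n)$.

It remains to count cycles of length two. Condition on $a_1$, $\xi_1$ and $\xi_2$, and give $a_2$ the coordinates $(v,\tau)$ based at $a_1$. By \eqref{e:noise}, a cycle requires $v=O(\varepsilon)$ and $\tau=O(\varepsilon^2)$. Up to errors $O(\varepsilon^3)$, the two links read
\[
v^\top Hv-\varepsilon\xi_2\cdot v\le\tau\le-v^\top Hv-\varepsilon\xi_1\cdot v .
\]
For interior $a_1$, the conditional probability of this region is
\begin{align*}
&\mu(a_1)\int\big(\varepsilon(\xi_2-\xi_1)\cdot v-2v^\top Hv\big)^+dv+o(\varepsilon^{d+2})\\
&\qquad=2\omega_d\big(\varepsilon\|\xi_2-\xi_1\|_{a_1}^*/4\big)^{d+2}+o(\varepsilon^{d+2}).
\end{align*}
It is $O(\varepsilon^{d+2})$ uniformly. By dominated convergence, the expected number of violating pairs tends to the quantity $\omega_d(\lambda/4)^{\ell+1}\Ex[(\|\xi_1-\xi_2\|^*_{a_1})^{\ell+1}]$.

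\citet{SB} prove that a count of pairs from an i.i.d.\ sample is asymptotically Poisson if its mean converges and two given overlapping pairs are both counted with probability $o(n^{-3})$. Here that probability is $O(n^{-4})$. The result follows. \qed

\end{document}
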